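# Near-Optimal Norm Preservation by Convolution and Max-Pooling on All Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Shang bounded the $l^2$ norm of convolution+relu+max-pooling features in terms of the norm of the input, assuming incoherent filters and sparse inputs. We ask how good such bounds can be when the filters may be designed but every input must be handled. We keep Shang's model, which has one unpadded pooling region and no bias, and work in dimension $d$. The filters have side $\ell$, the stride is at most $\ell$, there are $n$ shifts per axis, and the input has side $D$.

The ratio of the upper and lower bounds on the squared norm is always at least $(D/\ell)^d$. We construct unit-norm filters, nearly linear in number, that attain this ratio up to a factor $O_d((\log\log n)^{5d+2})$. For $d=1$, Carleson's theorem removes the factor. For images, we show that no stationary design matches the construction: with stride one and $\ell\ge n$, every bank of patches of a stationary random field has ratio $\Omega((\log n)^{2/3})$. Whether an unbounded factor is necessary for general banks remains open.

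## 1 Introduction

Let $f_{\rm cnn}$ denote convolution followed by relu and max-pooling. Shang [1] proposed measuring its expressiveness and robustness by the constants in
$$C_1\|x\|_2^2\le\|f_{\rm cnn}(x)\|_2^2\le C_2\|x\|_2^2. \tag{1}$$
The main theorem of [1] proves (1) for $K$ filters whose shifts have coherence below $1/(K-1)$. It applies to certain nonnegative combinations of at most one shift per filter. The same report finds that trained filters violate the first assumption, and it leaves the second untested.

We drop both assumptions and study the smallest *distortion* $\kappa=C_2/C_1$ achievable on the whole input space. The analysis in [1] treats 1D signals and images alike. On the whole input space, they behave differently.

1. In every dimension, and for every stride $s\le\ell$, we determine the optimal distortion up to a power of $\log\log n$. The main ingredient is a maximal inequality for a new kind of random filter.
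2. For images with $s=1$ and $\ell\ge n$, we prove that all stationary banks have distortion $\Omega((\log n)^{2/3})$. This class includes Fourier filters, infinitely wide white or colored noise banks, and the set of all patches of a periodic image. In 1D it contains a bank of bounded distortion.

### 1.1 Related Work

Bruna et al. [2] express lower Lipschitz bounds for pooling in terms of a given frame. Gilbert et al. [3] prove a restricted isometry property for Gaussian filters on sparse codes like those of [1]. Max filter banks [4, 5, 6] maximize over a group of isometries and are compared with the quotient metric. Shifts in an unpadded region do not form a group, and the boundary is the source of our difficulty. Leterme et al. [7] relate the pooled output of a Gabor-like filter to a complex modulus.

For images, we know of no earlier bound on all inputs better than the order $\log n$ that Gaussian filters give when $s=1$ and $\ell\ge n$. Pooling a Fourier filter produces maximal partial sums of a Fourier series. These are bounded in 1D by the Carleson–Hunt theorem [8, 9], and unbounded in 2D by Fefferman's example [10].

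Our lower bound uses a localized form of Fefferman's example. Our upper bound borrows a covering argument from Nagel and Stein [11] and a moment iteration from Khas'minskii [12]. The reduction to few filters follows Rudelson and Vershynin [13]; see [14] for weighted versions.

## 2 Mathematical analysis

Section 2.1 defines the layer and the new filters, Section 2.2 states the bounds, and Section 2.3 checks the assumptions under which a random filter yields a bank. The remaining proofs are in Appendix B.

### 2.1 Problem Setup and Supporting Tools

**Problem Setup.** Write $[m]=\{0,\dots,m-1\}$, $e(z)=e^{2\pi iz}$, $\langle u,x\rangle=\sum_tu(t)x(t)$ and $T_jw(t)=w(t-j)$. Logarithms are to base 2. Unsubscripted constants $C,c>0$ depend only on $d$.

Fix $1\le s\le\ell$ and $n\geq1$, and put $D=\ell+(n-1)s$. A *bank* is a list of real filters $w_1,\dots,w_K$ supported on $[\ell]^d$. For a real input $x$ on $[D]^d$,
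$$f_{\rm cnn}(x)_i=\max_{j\in s[n]^d}\langle T_jw_i,x\rangle_+ .$$
Let $C_1,C_2$ be the best constants in (1) over all $x$, with $\kappa=\infty$ if $C_1=0$. The condition $s\le\ell$ ensures that every input coordinate is read.

We obtain banks from a random complex filter $u$, supported on a cube $\Box\subset\mathbb Z^d$ of side $N$. It must satisfy three **assumptions**, the last two for all $x\in l^2(\mathbb Z^d)$:
$$cN^d\le\|u\|_2^2\le CN^d\quad\text{almost surely},\tag{H1}$$
$$\mathbb E|\langle u,x\rangle|^2\ge c\|x1_\Box\|_2^2,\tag{H2}$$
$$\mathbb E\sup_{j\in\mathbb Z^d}|\langle T_ju,x\rangle|^2\le A\|x\|_2^2.\tag{H3}$$

**Lemma 2.1.** *Suppose (H1)–(H3) hold with $N=\min(\lfloor\ell/s\rfloor,n)$. Then some bank of at most $CD^d\log^3(2D)$ unit-norm filters has $\kappa\le CA(D/\ell)^d$.*

**The Tree Filter.** Let $L=2^h$ with $h\ge1$. For each dyadic interval $I\subseteq[L]$, put
$$\rho_I=|I|\,2^{-\min I}.$$
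Take independent uniform variables $\xi$ and $\zeta_J$ in $[0,1)$, where $J$ ranges over the dyadic intervals with $|J|\ge2$. Define
$$\tau_I=\xi+\sum_{J\supsetneq I}\rho_J\zeta_J,\qquad \xi_a=\tau_{\{a\}}.$$
Use an independent copy of this system on each axis. This gives a frequency $\xi_a\in\mathbb R^d$, uniform modulo 1, for every $a\in[L]^d$.

Fix a smooth $\psi:\mathbb R\to[0,1]$, supported in $[1/2,4]$ and equal to 1 on $[1,3]$. Put $\psi_a(t)=\prod_{r=1}^d\psi(2^{-a_r}t_r)$. With independent uniform signs $\epsilon_a$, the *tree filter* is
$$w(t)=\sum_{a\in[L]^d}\epsilon_a\,\psi_a(t)\,e(\xi_a\cdot t).\tag{2}$$

The pieces $\psi_a$ build a sharp corner, which lets the filter read a corner pixel. If they all had one frequency, Fefferman's example would make many of them respond at the same shift. The tree gives each block of scales fresh randomness, while leaving only $O(h)$ relevant clusters of frequencies per axis at any resolution.

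### 2.2 Norm Bounds

**Bounds for Designed Filters.** The central estimate is the following.

**Theorem 2.1.** *For every $x\in l^2(\mathbb Z^d)$, the tree filter satisfies*
$$\mathbb E\sup_{j\in\mathbb Z^d}|\langle T_jw,x\rangle|^2\le Ch^{5d+2}\|x\|_2^2 .$$

This filter has side about $2^{2^h}$, so the loss is doubly logarithmic. It leads to **our main theorem**.

**Theorem 2.2.** *Let $d,n\ge1$ and $1\le s\le\ell$. Every bank has $\kappa\ge(D/\ell)^d$. Some bank of $K\le CD^d\log^3(2D)$ unit-norm filters has*
$$\kappa\le C\,(D/\ell)^d\,(\log\log 4n)^{5d+2}.$$
*For $d=1$, the last factor can be omitted.*

**Bounds for Stationary Filters.** Now let $s=1$ and $\ell\ge n\ge2$, so that $D/\ell<2$. Let $Z$ be a real, strictly stationary random field on $\mathbb Z^d$ with $\mathbb EZ(0)^2=1$. Its *stationary bank* consists of the unnormalized patches $w=Z1_{[\ell]^d}$, with
$$\|f_{\rm cnn}(x)\|_2^2=\mathbb E\max_{j\in[n]^d}\langle T_jw,x\rangle_+^2 .$$
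If $w$ is uniform on a finite list, this is an ordinary bank up to scaling. Otherwise it is an infinite-width limit.

There are two standard examples. Both have $C_1\asymp1$, because $2^d$ shifts cover the input and only one reads the corner pixel.

- White Gaussian noise has $\kappa\asymp\log n$. Each response is a maximum of $n^d$ Gaussians, and these are independent when $x$ is a single central pixel.
- The Fourier field $\sqrt2\cos2\pi(\xi\cdot t+\phi)$, with $\xi,\phi$ independent and uniform, has $\kappa\le C$ for $d=1$ by Theorem A.1. For $d=2$ it has $\kappa\ge c\log^2n$ by Lemma B.5.

**Theorem 2.3.** *Let $d=2$, $s=1$ and $\ell\ge n\ge2$. Every stationary bank has $\kappa\ge c(\log n)^{2/3}$.*

**Significance.** Theorem 2.2 shows that the cost of removing the input assumption of [1] is $(D/\ell)^d$, up to a doubly logarithmic factor. When $D=O(\ell)$, the number of filters is also optimal up to logarithms. Indeed, for unit-norm filters a Gaussian input gives $C_1D^d\le CK\log(2n)$, while $C_2\ge1$.

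The upper bound gives robustness, since $\|f_{\rm cnn}(x)-f_{\rm cnn}(y)\|_2^2\le2C_2\|x-y\|_2^2$. As in [1], the lower bound concerns norms and does not imply injectivity. Our gain over $\log n$ is asymptotic, and we claim nothing about trained filters.

### 2.3 Verification of Assumptions

For $d=1$, take $u(t)=e(\xi t)1_{[N]}(t)$ with $\xi$ uniform. Then (H1) and (H2) are immediate, and Theorem A.1 gives (H3) with $A=C$.

For general $d$ and $N<8$, a unit mass at a uniform point of $\Box$ works with $A=1$.

For $N\ge8$, choose an integer $L_0$ with $N/8<2^{L_0}\le N/4$, and let $h=\max(1,\lceil\log L_0\rceil)$. Let $u_0$ consist of the terms of (2) with $a\in[L_0]^d$. It is supported in $(0,N/2)^d$ and has the following properties.

- We have $|u_0|\le3^d$ everywhere and $|u_0|=1$ on $[2^{L_0},3\cdot2^{L_0-1}]^d$. This gives (H1).
- Averaging over the signs and frequencies gives
$$\mathbb E|\langle u_0,x\rangle|^2=\sum_{a\in[L_0]^d}\|x\psi_a\|_2^2\ge\|x1_{[1,2^{L_0}]^d}\|_2^2 .$$
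- The filter $u_0$ is the average of (2) over the discarded signs. Jensen's inequality and Theorem 2.1 give (H3) with $A=Ch^{5d+2}$.

Independently on each axis, translate $u_0$ by a uniformly chosen multiple of $2^{L_0}$ in $[0,N/2]$. Then reflect by $t\mapsto N+1-t$ with probability $1/2$. There are at most $8^d$ placements, and the images of $[1,2^{L_0}]^d$ cover $\Box=\{1,\dots,N\}^d$. The resulting filter satisfies (H1)–(H3) with $A\le C(\log\log4N)^{5d+2}$.

## 3 Summary

For one unpadded pooling region and stride at most $\ell$, designed filters achieve the distortion $(D/\ell)^d$ on all inputs, up to a power of $\log\log n$. For images with stride one and $\ell\ge n$, stationary filters lose a power of $\log n$. We have not decided whether the doubly logarithmic factor can be removed for $d\ge2$, or whether the exponent $2/3$ is sharp.

# Appendix

## A Mathematical Tools

**Theorem A.1** (Carleson–Hunt [8, 9]). *For $x\in l^2(\mathbb Z)$,*
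$$\int_0^1\sup_{a\le b}\Big|\sum_{t=a}^bx(t)e(\eta t)\Big|^2d\eta\le C\|x\|_2^2.$$

We use this theorem only for $d=1$.

**Theorem A.2** (see [15]). *Let $\epsilon_i$ be independent uniform signs, let $X$ be a standard Gaussian vector in $\mathbb R^m$, and let $\mathcal N$ denote covering numbers.*

(a) *(Khintchine.) For integers $p\ge1$, $\mathbb E|\sum\epsilon_iz_i|^{2p}\le(2p\sum|z_i|^2)^p$.*

(b) *(Sudakov.) If $v_1,\dots,v_k$ have pairwise distances at least $\delta$, then $\mathbb E\max_i\langle v_i,X\rangle\ge c\delta\sqrt{\log k}$.*

(c) *(Dual Sudakov.) For a seminorm $\|\cdot\|_*$, the Euclidean unit ball satisfies $\log\mathcal N(B_2^m,\|\cdot\|_*,\delta)\le C(\mathbb E\|X\|_*/\delta)^2$.*

(d) *(Dudley.) If $0\in T\subset\mathbb R^k$, then $\mathbb E\sup_{y\in T}|\sum\epsilon_iy_i|\le C\int_0^\infty\sqrt{\log\mathcal N(T,\|\cdot\|_2,\delta)}\,d\delta$.*

## B Proofs of the Results

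### B.1 Proof of Lemma 2.1

**Placing the filter.** Cover each residue class of $[\ell]$ modulo $s$ by blocks of $N$ consecutive members, all disjoint except possibly the last. Products of blocks form a family $\mathcal B$ of at most $(2\ell/N)^d$ grids. Let $v$ be a copy of $u$ placed on a uniformly random grid, and put
$$F(x)=\max_{j\in s[n]^d}|\langle T_jv,x\rangle|.$$

The sets $b^+=b+s[n]^d$, for $b\in\mathcal B$, cover $[D]^d$. They overlap at most $3^d$ times, since either $N=n$ or each residue class has at most two blocks. Each $b^+$ is covered by
$$(1+\lceil(n-1)/N\rceil)^d\le(2D/\ell)^d$$
allowed shifts of $b$. Average (H2) over these shifts, and apply (H3) to $x1_{b^+}$. This gives
$$\frac{c(\ell/D)^d}{|\mathcal B|}\|x\|_2^2\le\mathbb EF(x)^2\le\frac{CA}{|\mathcal B|}\|x\|_2^2.\tag{S1}$$

**Sampling.** Let $\Omega$ be the set of real inputs with $\mathbb EF(x)^2\le1$. By (S1), it lies in the Euclidean ball of radius $C(D/N)^{d/2}$. By (H1), $F\le\Lambda:=CD^{d/2}$ on that ball. Take independent copies $F_1,\dots,F_k$ and set
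$$\Delta=\mathbb E\sup_\Omega\Big|\frac1k\sum_iF_i^2-\mathbb EF^2\Big|,\qquad \sigma^2=\sup_\Omega\sum_iF_i^2,\qquad\|x\|_*=\max_iF_i(x).$$

On $\Omega$, the map $x\mapsto(F_i(x)^2)_i$ is $2\sigma$-Lipschitz from $\|\cdot\|_*$ to $\|\cdot\|_2$. For $\delta\le\Lambda$, Theorem A.2(c) and a volume bound give
$$\log\mathcal N(\Omega,\|\cdot\|_*,\delta)\le C\min\big\{\Lambda^2\delta^{-2}\log(2kD),\ D^d\log(3\Lambda/\delta)\big\}.$$
Symmetrize and apply Theorem A.2(d), splitting the integral at $\delta=\Lambda D^{-d/2}$. Since $\mathbb E\sigma\le\sqrt{k(1+\Delta)}$, we get
$$\Delta\le C\Lambda\log(2D)\sqrt{\frac{\log(2kD)}k}\,\sqrt{1+\Delta}.$$
Thus $\Delta\le1/2$ for some $k\le CD^d\log^3(2D)$. By homogeneity, some sample has $\frac1k\sum_iF_i^2$ between $\frac12\mathbb EF^2$ and $\frac32\mathbb EF^2$ on every input.

**Real unit-norm filters.** Multiply each sampled $v_i$ by a phase that makes $\sum_tv_i(t)^2$ purely imaginary. Its real and imaginary parts then have equal norms, of order $N^{d/2}$. The four filters $\pm\operatorname{Re}v_i,\pm\operatorname{Im}v_i$ have total squared output between $F_i(x)^2$ and $4F_i(x)^2$. Normalizing them changes the distortion by a bounded factor, and (S1) finishes the proof. ∎

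### B.2 Proof of Theorem 2.1

A *box* is a product $Q=I_1\times\dots\times I_d$ of dyadic subintervals of $[L]$. Define $\rho_Q,\tau_Q\in\mathbb R^d$ coordinatewise. For dyadic $J\subseteq I$ we have $\rho_J\le\rho_I|J|/|I|$, and hence
$$0\le\tau_J-\tau_I\le2\rho_I.\tag{S2}$$

Let $g(\eta)=\sum_tx(t)e(\eta\cdot t)$, viewed as a periodic function on $\mathbb R^d$. Norms of periodic functions are taken over one period, so $\|g\|_2=\|x\|_2$. Put
$$P_\rho(\theta)=\prod_r\frac{\rho_r}{\pi(\rho_r^2+\theta_r^2)},\qquad B_Q=(P_{\rho_Q}*|g|^2)(\tau_Q).$$
For $j\in\mathbb R^d$, the response of piece $a$ is
$$U_a(j)=\sum_tx(t)\psi_a(t-j)e(\xi_a\cdot(t-j))=\int_{\mathbb R^d}\hat\psi_a(\eta-\xi_a)\,e(-\eta\cdot j)\,g(\eta)\,d\eta .$$
We must bound $\mathcal Tg=\sup_j|\sum_a\epsilon_aU_a(j)|$.

Since $|\hat\psi_a|\le CP_{\rho_{\{a\}}}$, the integral formula and Plancherel's theorem give
$$|U_a(j)|\le C(P_{\rho_{\{a\}}}*|g|)(\xi_a),\qquad\int_{\mathbb R^d}|U_a(j)|^2dj\le C2^{a_1+\dots+a_d}B_{\{a\}}.\tag{S3}$$
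For $a\in Q$, differentiating the integral and using (S2) gives
$$\big|\partial_{j_r}\big(e(\tau_Q\cdot j)U_a(j)\big)\big|\le C\rho_{I_r}\|g\|_\infty.\tag{S4}$$

**Lemma B.1.** *Fix $j$ and a box $Q$. Let $\mathbb E_Q$ average over the variables $\zeta_J$ with $J\subseteq I_r$ on axis $r$, for all $r$, with the other variables fixed. Then*
$$\mathbb E_Q\sum_{a\in Q}|U_a(j)|^2\le CB_Q.$$

*Proof.* We prove this for all $g$ in the weighted space $L^2(\mathbb R^d,P_{\rho_Q}(\cdot-\tau_Q))$, periodic or not. The map $g\mapsto(U_a(j))_{a\in Q}$ is a tensor product of operators between Hilbert spaces, so it suffices to treat $d=1$ and $Q=I$. After modulating and translating $g$, assume $j=0$ and $\tau_I=0$. Write $\rho=\rho_I$.

If $|I|=1$, use (S3) and Cauchy–Schwarz. Otherwise each $\xi_a$ with $a\in I$ lies in $[0,2\rho]$. It has density at most $1/\rho$, because of the independent summand $\rho\zeta_I$.

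Let $g_0=g1_{[-4\rho,4\rho]}$. By Plancherel and $\sum_a\psi_a^2\le3$, its contribution is at most $3\rho^{-1}\int|g_0|^2\le CB_I$.

For $|\eta|>4\rho$,
$$|\hat\psi_a(\eta-\xi_a)|\le C2^{-a}\eta^{-2}\le C2^{\min I-a}P_\rho(\eta).$$
By Cauchy–Schwarz, $g-g_0$ contributes at most $C\sum_{a\in I}4^{\min I-a}B_I\le CB_I$. ∎

**Lemma B.2.** *For periodic $\varphi\ge0$ and $1<q\le2$,*
$$\mathbb E\max_Q\,(P_{\rho_Q}*\varphi)(\tau_Q)^q\le\Big(\frac{Ch}{q-1}\Big)^d\|\varphi\|_q^q .$$

*Proof.* Fix all the $\zeta_J$ and average only over $\xi$. The kernels are positive products, so the general case follows by applying the case $d=1$ on each axis.

For $\gamma>0$, let $\Sigma_\gamma=\{\tau_I-\xi:\rho_I\le\gamma\}$. We claim that $2h$ intervals of length $2\gamma$ cover this set. By (S2), it suffices to count the maximal $I$ with $\rho_I\le\gamma$. Unless $I=[L]$, the parent $J$ of such an interval satisfies
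$$|J|2^{-\min J}>\gamma\ge\rho_I\ge|J|2^{-\min J-|J|}.$$
Hence $\min J<\log(|J|/\gamma)\le\min J+|J|$. At most one $J$ of each of the $h$ possible lengths satisfies this, which proves the claim.

Let $\mathcal M\varphi(\xi)$ be the supremum, over $\gamma>0$ and $\sigma\in\Sigma_\gamma$, of the average of $\varphi$ on $[\xi+\sigma-\gamma,\xi+\sigma+\gamma]$. Decomposing $P_{\rho_I}$ dyadically shows that $(P_{\rho_I}*\varphi)(\tau_I)\le C\mathcal M\varphi(\xi)$.

Let $\beta>2\|\varphi\|_1$. Intervals with average above $\beta$ have length less than 1, so they are arcs of the circle. Vitali's lemma selects disjoint arcs $A_i$ among them, with radii $\gamma_i$, such that each arc of radius $\gamma$ meets an $A_i$ with $\gamma\le2\gamma_i$. Therefore
$$|\{\mathcal M\varphi>\beta\}|\le\sum_i|3A_i-\Sigma_{2\gamma_i}|\le Ch\sum_i|A_i|\le Ch\|\varphi\|_1/\beta,$$
where $3A_i$ is the concentric triple of $A_i$. For smaller $\beta$ the final bound is trivial. Interpolation with $\|\mathcal M\varphi\|_\infty\le\|\varphi\|_\infty$ gives $\|\mathcal M\varphi\|_q^q\le Ch(q-1)^{-1}\|\varphi\|_q^q$. ∎

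Given $\beta>0$, call $a$ *good* if $B_Q\le\beta$ for every box $Q\ni a$. Set
$$G(j)=\sum_{a\text{ good}}|U_a(j)|^2.$$
Let $S$ be a nonempty list of indices in $[L]^d$. On axis $r$, call a dyadic interval $J$ *revealed* if $|J|\ge2$ and $a_r\in J$ for some $a\in S$. Let $\mathcal F_S$ be generated by the variables $\xi$ and the revealed $\zeta_J$ on all axes. For $a\in S$, both the function $U_a$ and the goodness of $a$ are $\mathcal F_S$-measurable.

**Lemma B.3.** *For fixed $j$, lists of length $m$, and integers $p\ge1$,*
$$\mathbb E[G(j)^p\mid\mathcal F_S]\le\big(C\beta\,(m+p)^dh^d\big)^p.$$

*Proof.* On each axis, at most $mh$ intervals are revealed. The maximal unrevealed intervals therefore partition $[L]$ into at most $2mh$ parts.

Let $Q$ be a product of such parts. Then $\tau_Q$ is $\mathcal F_S$-measurable, and the variables averaged by $\mathbb E_Q$ are independent of $\mathcal F_S$. If $B_Q>\beta$, then $Q$ contains no good index. Otherwise Lemma B.1 bounds its expected contribution by $C\beta$. Hence
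$$\mathbb E[G(j)\mid\mathcal F_S]\le C\beta(mh)^d.$$
The general case follows by induction on $p$, using
$$\mathbb E[G^p\mid\mathcal F_S]=\sum_a\mathbb E\Big[1_{a\text{ good}}\,|U_a|^2\;\mathbb E[G^{p-1}\mid\mathcal F_{(S,a)}]\ \Big|\ \mathcal F_S\Big].\qquad∎$$

**Lemma B.4.** *If $h$ is sufficiently large in terms of $d$, and $\|g\|_\infty\le L^d$, then*
$$\mathbb P(\mathcal Tg>3)\le Ch^{5d+1}\|g\|_2^2.$$

*Proof.* Let $\beta=c_0h^{-3d-1}$, where $c_0=c_0(d)$ is chosen in Step 3.

*Step 1: all indices are usually good.* Apply Lemma B.2 to $|g|^2$ with $q=1+1/h$. Since $L^{1/h}=2$, the probability that some index is not good is at most
$$(Ch^2)^d\,\beta^{-1}(L^{2d}/\beta)^{1/h}\|g\|_2^2\le Ch^{5d+1}\|g\|_2^2 .$$

*Step 2: there are few candidate shifts.* Call $a$ *active at $j$* if $|U_a(j)|>L^{-d}$. Put $\delta=L^{-2d-2}$. For each $a$, tile $\mathbb R^d$ by a fixed grid of cells with sides $\delta2^{a_r}$. Let $\Gamma_a$ be the set of lower corners of the cells in which $a$ is active somewhere.

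By (S4) with $Q=\{a\}$, throughout such a cell we have
$$|U_a|\ge L^{-d}-C\delta L^d\ge L^{-d}/2.$$
So (S3) gives $|\Gamma_a|\le L^CB_{\{a\}}$. Moreover, $B_{\{a\}}\le L^{2d}$ and $\mathbb EB_{\{a\}}=\|g\|_2^2$.

For a list $S=(a^1,\dots,a^d)$, let $\Gamma_S$ be the product over $r$ of the projection of $\Gamma_{a^r}$ to axis $r$. This is an $\mathcal F_S$-measurable subset of a fixed countable grid. Bound one factor in expectation and the others pointwise. As there are $L^{d^2}$ lists,
$$\sum_S\mathbb E|\Gamma_S|\le L^{b}\|g\|_2^2\tag{S5}$$
for a positive integer $b=b(d)$ that does not depend on $c_0$.

*Step 3: each candidate is unlikely to be large.* Given $S$, put $k_r=a^r_r$. Partition $\prod_r\{k_r,\dots,L-1\}$ into a family $\mathcal Q_S$ of at most $h^d$ boxes, and define
$$Y_S(j)=\sum_{Q\in\mathcal Q_S}\Big|\sum_{a\in Q,\ a\text{ good}}\epsilon_aU_a(j)\Big|.$$
By the Minkowski, Khintchine and Cauchy–Schwarz inequalities, the average of $Y_S(j)^{2p}$ over the signs is at most $(2p\,h^dG(j))^p$.

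Take $p=bh$. For small enough $c_0$, Lemma B.3 gives
$$\mathbb P(Y_S(j)>1\mid\mathcal F_S)\le(Ch^{3d+1}\beta)^p\le2^{-p}=L^{-b}.$$
By (S5), outside an event of probability at most $\|g\|_2^2$, we have $Y_S(j')\le1$ for every $S$ and every $j'\in\Gamma_S$.

*Step 4: the candidates control every shift.* Exclude the exceptional events of Steps 1 and 3, and fix $j$. If no index is active at $j$, then $\sum_a|U_a(j)|\le1$.

Otherwise, for each $r$ choose an active index $a^r$ with the smallest $r$-th coordinate, and let $S=(a^1,\dots,a^d)$. Every index outside the boxes of $\mathcal Q_S$ is inactive, so
$$\Big|\sum_a\epsilon_aU_a(j)\Big|\le1+Y_S(j).$$
There is a point $j'\in\Gamma_S$ with $|j_r-j'_r|\le\delta2^{k_r}$ for all $r$. Every box of $\mathcal Q_S$ has $\rho_{I_r}\le L2^{-k_r}$. Multiply the sum over each box $Q$ by $e(\tau_Q\cdot j)$, which does not change its modulus, and apply (S4) to each of the at most $L^d$ terms. We obtain
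$$|Y_S(j)-Y_S(j')|\le C\delta L^{2d+1}\le1 .$$
Thus $\mathcal Tg\le3$. ∎

**Completion of the proof.** For bounded $h$, the theorem follows directly from (S3). For all $h$, (S3) gives
$$\mathcal Tg\le C_0L^d\|g\|_\infty,\qquad\mathbb E\mathcal Tg\le C_0L^d\|g\|_1,$$
with $C_0=C_0(d)$.

For $\lambda>0$, split $g$ into three parts according to the size of $|g|$, at the thresholds $\lambda L^{-d}$ and $\lambda L^d$. Use the first bound on the small part and the second on the large part. Apply Lemma B.4 to the middle part divided by $\lambda$. Since $\mathcal T$ is sublinear,
$$\mathbb P\big(\mathcal Tg>(C_0+4)\lambda\big)\le\frac{Ch^{5d+1}}{\lambda^2}\int_{\lambda L^{-d}<|g|\le\lambda L^d}|g|^2+\frac{C_0L^d}\lambda\int_{|g|>\lambda L^d}|g| .$$
Multiply by $\lambda$ and integrate over $\lambda>0$. This yields
$$\mathbb E(\mathcal Tg)^2\le C(h^{5d+1}\log L+1)\|g\|_2^2\le Ch^{5d+2}\|x\|_2^2.\qquad∎$$

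### B.3 Proof of Theorem 2.2

Let $x=1_{[D]^d}$ and $y=1_{[\ell]^d}$. Every shift of $w_i$ has response $\langle w_i,y\rangle$ to $x$. Hence $f_{\rm cnn}(x)_i\le f_{\rm cnn}(y)_i$ for all $i$, and $C_1D^d\le C_2\ell^d$.

The upper bounds follow from Lemma 2.1 and Section 2.3, since $N\le n$. ∎

### B.4 Proof of Theorem 2.3

For $x$ supported on $[M]^2$, write $g_j(\eta)=\sum_{t\ge j}x(t)e(\eta\cdot t)$, where $t\ge j$ is coordinatewise. Dyadic squares are half-open. The next lemma localizes Fefferman's example [10].

**Lemma B.5.** *Let $\lambda\ge2$ and $1/\gamma\ge4$ be powers of 2, and put $M=2\lambda/\gamma$. Let $\omega\subset[0,1)^2$ be a dyadic square of side $\gamma$. There is a complex $x$ on $[M]^2$, with $\|x\|_2^2=4\gamma^2$, that has the following property. For each dyadic $\omega'\subset\omega$ of side $\gamma/\lambda$, some $j\in[M]^2$ satisfies*
$$|g_j(\eta)|\ge\frac{\ln\lambda}{2\pi}-C\qquad\text{for all }\eta\in\omega'.$$

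*Proof.* By modulation, assume $\omega=[0,\gamma)^2$. Put $q=\lambda/\gamma^2$ and $x(t)=q^{-1}e(-t_1t_2/q)$ on $[M]^2$. Let $\eta'$ be the upper corner of $\omega'$, and take the integer point $j=(q\eta'_2,q\eta'_1)$.

For $\eta\in\omega'$, substitute $u=t_1-q\eta_2$ and $v=t_2-q\eta_1$. Then
$$|g_j(\eta)|=\Big|\frac1q\sum_{u_0\le u<U}\ \sum_{v_0\le v<V}e(-uv/q)\Big|,$$
where the sums have unit steps, $0<u_0,v_0\le1/\gamma$, and $M/2<U,V\le M$.

The terms with $u\le1/\gamma$ contribute $O(1)$. For the others, sum the geometric series in $v$. Since $0<u/q\le1/2$,
$$\frac1{q(1-e(-u/q))}=\frac1{2\pi iu}+O(1/q).$$
Up to $O(1)$, the normalized double sum is therefore
$$\frac1{2\pi i}\sum_{1/\gamma<u<U}\frac{e(-uv_0/q)-e(-uV/q)}u .$$
As $Uv_0/q\le2$, the sum of $e(-uv_0/q)/u$ equals $\ln(U\gamma)+O(1)=\ln\lambda+O(1)$. As $\gamma<V/q\le1/2$, the partial sums of $e(-uV/q)$ are $O(1/\gamma)$. Summation by parts shows that the sum of $e(-uV/q)/u$ is $O(1)$. ∎

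Now let $w=Z1_{[\ell]^2}$. Testing on the corner pixel with both signs gives $C_1\le1/2\le C_2$. It suffices to prove that $\log n\le CC_2^{3/2}$.

Applying (1) to $\pm\operatorname{Re}x$ and $\pm\operatorname{Im}x$ gives, for complex inputs,
$$\mathbb E\max_{j\in[n]^2}|\langle T_jw,x\rangle|^2\le2C_2\|x\|_2^2.\tag{S6}$$
Let $\nu$ be the random measure on $[0,1)^2$ with density $\ell^{-2}|\sum_tw(t)e(-\eta\cdot t)|^2$. Its total mass satisfies $\mathbb E\|\nu\|=1$.

**Step 1: a spectral form of (S6).** Suppose $x$ is supported on $[M]^2$ with $M^3\le n$. For $j\in[M]^2$, Plancherel gives
$$\int|g_j|^2d\nu=\ell^{-2}\sum_{p\in\mathbb Z^2}\Big|\sum_{t\ge j}x(t)w(t-j+p)\Big|^2 .$$
The term indexed by $p$ reads $w$ only on $p+[M]^2$. If this square lies in $[\ell]^2$, stationarity and (S6) bound the expected maximum of the term over $j$ by $2C_2\|x\|_2^2$. At most $CM\ell$ other squares meet $[\ell]^2$. For each of them, Cauchy–Schwarz gives the bound $M^2\|x\|_2^2$. Since $M^3\le\ell$ and $C_2\ge1/2$,
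$$\mathbb E\max_{j\in[M]^2}\int|g_j|^2d\nu\le CC_2\|x\|_2^2.\tag{S7}$$

**Step 2: the spectrum must spread.** Put $\lambda=2^m$, where $m=\lceil C'\sqrt{C_2}\,\rceil$ and $C'$ is a large absolute constant. If $2\lambda^2>n^{1/3}$, we are done. Otherwise let $R\ge1$ be the largest integer with $2\lambda^{R+1}\le n^{1/3}$.

For $1\le k\le R$, divide each dyadic square $\omega$ of side $\lambda^{-k}$ into children of side $\lambda^{-k-1}$. Mark one child of largest $\nu$-mass. By Lemma B.5 and (S7), the marked child has expected mass at most $CC_2m^{-2}|\omega|\le|\omega|/4$. So the marked squares of each level have total expected mass at most $1/4$.

Let $\nu'$ be the restriction of $\nu$ to the points that are marked at no more than $R/2$ levels. Markov's inequality gives $\mathbb E\|\nu'\|\ge1/2$. An unmarked child has at most half the mass of its parent. With $H=\lambda^{R+1}$, every dyadic square of side $1/H$ therefore has $\nu'$-mass at most $2^{-R/2}\|\nu\|$.

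Let $\mathcal E$ be the event $\|\nu'\|\ge\|\nu\|/4>0$. Then $\mathbb E[\|\nu'\|1_{\mathcal E}]\ge1/4$.

**Step 3: a spread spectrum amplifies noise.** Let $\Phi$ be the product Fejér kernel with coefficients $\prod_r(1-|j_r|/(2H))_+$. The suprema of any translate of $\Phi$ over the dyadic squares of side $1/H$ sum to $O(H^2)$. Hence, on $\mathcal E$,
$$\sum_{\|j\|_\infty<H}|\widehat{\nu'}(j)|^2\le4\iint\Phi(\eta-\eta')\,d\nu'(\eta)\,d\nu'(\eta')\le CH^22^{-R/2}\|\nu'\|^2 .$$
At most $CH^22^{-R/2}$ of these $j$ have $|\widehat{\nu'}(j)|>\|\nu'\|/2$. We can therefore greedily choose at least $c2^{R/2}$ shifts in $[H]^2\subseteq[n]^2$, no two of which differ by such a $j$. Any two of them satisfy
$$\|T_jw-T_{j'}w\|_2^2=\ell^2\int|e(\eta\cdot j)-e(\eta\cdot j')|^2d\nu\ge\ell^2\|\nu'\|.$$

Let $X$ be a standard Gaussian input. If $R$ exceeds an absolute constant, Sudakov's and Jensen's inequalities give
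$$C_2D^2\ge\mathbb E\|f_{\rm cnn}(X)\|_2^2\ge cR\ell^2\,\mathbb E[\|\nu'\|1_{\mathcal E}]\ge cR\ell^2 .$$
Since $D\le2\ell$ and $C_2\ge1/2$, we have $R\le CC_2$ in all cases. By the maximality of $R$,
$$\log n\le Cm(R+2)\le CC_2^{3/2}.\qquad∎$$
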